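\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xbar}{\bar x}
\newcommand{\zs}{z^\ast}
\newcommand{\zsT}{z^{\ast T}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\subject}{\quad\text{subject to}\quad}
\algrenewcommand{\algorithmiccomment}[1]{\hfill[#1]}

\title{RANDOMIZED CRISS-CROSS AND ANTI-STALLING RULES WITH A WEAKLY
POLYNOMIAL EXPECTED NUMBER OF PIVOTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

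\begin{document}
\maketitle

\begin{abstract}
\noindent
Randomized pivot rules are proposed for a linear program in standard form
with $n$ variables. The rules are guided by shifts of the bounds and costs,
but every pivot is \emph{admissible}: it satisfies the sign conditions of a
primal or dual simplex pivot for the unshifted data. Apart from solves with
the current basis, the rules store $O(n)$ numbers and use $O(n)$ operations
per step. They call no other optimization method. The analysis assumes exact
arithmetic. Its bounds involve a logarithmic condition measure $L$, which is
polynomial in the input length for integer data. In the first part of the
paper, a rule is given under which the primal simplex method leaves a
degenerate vertex, or proves it optimal, in $O(n^6L^2\log^4(2nL))$ expected
pivots. With an extra factor $n$, the same bound holds for consecutive
degenerate iterations of the primal active-set method of Forsgren, Gill and
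Wong for convex quadratic programs with integer data. In the second part,
primal and dual phases are alternated. The result is a criss-cross method
that solves any linear program from any basis in $O(n^6L^3\log^4(2nL))$
expected admissible pivots. This method does not maintain feasibility, and
the bounds are not strongly polynomial.
\end{abstract}

\section{Introduction}
This paper concerns pivoting methods for the linear program (LP)
\begin{equation}\label{eqn-LP}
  \minimize_{x\in\R^n}\ c^Tx \subject Ax=b,\quad x\ge0,
\end{equation}
where $A$ is an $m\times n$ matrix of rank $m$, and their use at the
degenerate points of a convex quadratic program (QP).

A pivot is admissible if the signs in the tableau are those of a primal or a
dual simplex pivot. It need not pass a ratio test. Admissible pivots arise in
two settings. First, they are the pivots of criss-cross methods, which start
at an arbitrary basis. Second, at a degenerate vertex every primal admissible
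pivot on a degenerate row ties in the ratio test. A rule against
\emph{stalling}, that is, against long runs of degenerate pivots, is
therefore a rule for choosing admissible pivots. In both settings it is known
that short pivot sequences exist, but they are constructed from the solution
of an LP. The question considered here is whether a short sequence can be
found by the pivoting itself.

In Section~\ref{sec-background}, a shifted form of (\ref{eqn-LP}) is defined
and its breakpoints are counted on average over a single shift. In
Section~\ref{sec-primal}, a primal method is proposed in which shifts are
increased only for basic bounds and nonbasic costs. Such changes do not move
the iterate, so no pivots are needed to repair them. The bounds are stated in
terms of
\[
  \Phi(n,L)=n^6L^2\log^4(2nL),\qquad L=\log(2n\kappa),
\]
where $\kappa$ bounds the magnitudes of the nonzero tableau entries and their
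reciprocals. In Section~\ref{sec-degeneracy}, the primal method is used to
limit a run of degenerate simplex pivots to $O(\Phi)$ in expectation
(Theorem~\ref{thm-stall}). For integer data, this gives a polynomial expected
bound for the ordinary primal simplex method whenever the positive components
of the vertices have a polynomially bounded ratio (Theorem~\ref{thm-ratio}).
It also gives a bound on stalling for convex QP (Theorem~\ref{thm-qp}). In
Section~\ref{sec-combined}, primal and dual phases are combined to solve any
LP from any basis in $O(L\Phi)$ expected admissible pivots
(Theorem~\ref{thm-main}).

Earlier work on admissible pivots may be divided into three groups.
(i)~Finite rules include perturbation~\cite{Cha52,Wol63}, least-index
selection~\cite{Bla77} and the least-index criss-cross method~\cite{Ter85};
the last of these may take exponentially many pivots~\cite{Roo90}. For a
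survey, see~\cite{FukT97}.
(ii)~Rules with better general bounds include the randomized subexponential
rules of Kalai~\cite{Kal92} and Matou\v{s}ek, Sharir and Welzl~\cite{MatSW96}.
For network problems, Cunningham~\cite{Cun79} gives polynomial anti-stalling
rules. In general, leaving a degenerate vertex is as hard as solving an
LP~\cite{Meg86}.
(iii)~Sequences of linear length may be obtained from a known solution. This
is shown for criss-cross methods by Fukuda, L\"uthi and Namiki~\cite{FukLN97}
and by Fukuda and Terlaky~\cite{FukT99}, who note that no polynomial
admissible pivot algorithm was known. For degenerate vertices it is shown by
Kukharenko and Sanit\`a~\cite{KukS24} and by Black, Kafer and
Sanit\`a~\cite{BlaKS26}, who ask for simpler rules; see also
Sanit\`a~\cite{San26}.

The solution needed in group~(iii) may be supplied by any polynomial or
strongly polynomial algorithm (see~\cite{LiTF26}), and the resulting sequences
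are shorter than those obtained here. However, the pivots then take no part
in finding the solution. The LP rules below see only the pivot row and column
and the results of a constant number of basis solves at the start of each
phase. They keep $O(n)$ numbers. A polynomial bound for admissible pivots
does not appear to have been known under such restrictions.

The methods are motivated by Forsgren, Gill and Wong~\cite{ForGW16}, who
shift the bounds and costs together and remark that primal and dual solves
may be alternated more than once. Expanding the bounds of basic variables is
the device of Harris~\cite{Har73} and of the EXPAND
procedure~\cite{GilMSW89}, which can cycle~\cite{HalM04}. The entering
variable is chosen by the parametric rule of Gass and Saaty~\cite{GasS55}.
Random right-hand sides and rescaling are combined by Kelner and
Spielman~\cite{KelS06}, whose polynomial algorithm restarts on a sequence of
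transformed problems. The count of breakpoints is in the spirit of their
analysis and that of Bach et al.~\cite{BacBHK25}. The doubling of single
components follows Chubanov~\cite{Chu15}. The count of execution records is
modeled on the analysis of resampling by Moser and Tardos~\cite{MosT10}.

\paragraph{Notation and terminology.}
The symbols $\log$ and $\ln$ denote binary and natural logarithms. An index
set used as a subscript selects components of a vector or columns of a
matrix. Each occurrence of $\xi$ denotes a new independent random number,
uniform on $[0,1]$. Arithmetic on real numbers is exact, and the constants in
$O(\cdot)$ are absolute.

\section{Background}\label{sec-background}
Two results of linear algebra that are subsidiary to the main argument are
given in the Appendix.

\subsection{Bases and admissible pivots}
A basis is a set $\B$ of $m$ indices with $A_\B$ nonsingular, and $\N$ is its
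complement. The basic solution $\xbar$ satisfies $A\xbar=b$ and $\xbar_\N=0$.
For $l\in\N$, the edge direction $d=d(\B,l)$ is defined by $Ad=0$, $d_l=1$
and $d_{\N\setminus\{l\}}=0$. The reduced costs are $z_l=c^Td(\B,l)$ for
$l\in\N$, with $z_\B=0$. The basis is primal feasible if $\xbar\ge0$, dual
feasible if $z\ge0$, and optimal if both conditions hold. The exchange of
$k\in\B$ for $l\in\N$ is
\begin{align*}
 &\text{\emph{primal admissible} if $z_l<0$ and $d_k(\B,l)<0$;}\\
 &\text{\emph{dual admissible} if $\xbar_k<0$ and $d_k(\B,l)>0$.}
\end{align*}
An index $l$ with $z_l<0$ and $d(\B,l)\ge0$ certifies dual infeasibility. An
index $k$ with $\xbar_k<0$ and $d_k(\B,l)\le0$ for all $l\in\N$ certifies
primal infeasibility.

Let $\kappa\ge1$ be such that, for every basis, each nonzero component of
$\xbar$, $z$ and $d(\B,l)$ has magnitude in $[1/\kappa,\kappa]$. For integer
data, Cramer's rule allows $\kappa$ to be any upper bound on the magnitudes
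of the subdeterminants of
\begin{equation}\label{eqn-data}
  \begin{pmatrix}A&b\\ c^T&0\end{pmatrix}.
\end{equation}

Suppose that (\ref{eqn-LP}) has an optimal solution. Let $f^\ast$ be the
optimal value and let $\zs\ge0$ be the reduced costs of a fixed optimal basis.
Then
\begin{equation}\label{eqn-zstar}
  c^Tx-f^\ast=\zsT x\qquad\text{whenever } Ax=b .
\end{equation}
Define $\gap(\B)=|c^T\xbar-f^\ast|$. By (\ref{eqn-zstar}), the gap of a
primal-feasible basis is zero or lies in $[\kappa^{-2},n\kappa^2]$.

\subsection{The dual problem}
Let the columns of $Z$ form a basis for the null space of $A$, and let
$A\hat x=b$. Up to the sign of the objective and a constant, the dual of
(\ref{eqn-LP}) is
\begin{equation}\label{eqn-dual}
  \minimize_{z\in\R^n}\ \hat x^Tz\subject Z^Tz=Z^Tc,\quad z\ge0 .
\end{equation}
Its bases are the sets $\N$. At such a basis, its basic solution is $z$, its
reduced costs are $\xbar$, and its edge direction for $k\in\B$ has the
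components $-d_k(\B,l)$, $l\in\N$. Hence $\kappa$ and the gap are the same for
both problems, and the primal admissible pivots of (\ref{eqn-dual}) are the
dual admissible pivots of (\ref{eqn-LP}). The \emph{dual form} of an algorithm
means that algorithm applied to (\ref{eqn-dual}). The matrix $Z$ need not be
formed.

\subsection{Shifted problems and their breakpoints}
For positive vectors $q$ and $r$ and a scalar $t>0$, consider the problem
\begin{equation}\label{eqn-shifted}
  \minimize_{x\in\R^n}\ (c+tr)^Tx\subject Ax=b,\quad x\ge-q .
\end{equation}
Given a basis, define $x$ by $Ax=b$ and $x_\N=-q_\N$. Let $s_l=r^Td(\B,l)$ for
$l\in\N$, with $s_\B=0$. For every $x'$ with $Ax'=b$,
\begin{equation}\label{eqn-identity}
  (c+tr)^T(x'-x)=\sum_{j\in\N}(z_j+ts_j)(x'_j+q_j).
\end{equation}
It follows that $x$ solves (\ref{eqn-shifted}) if
\begin{equation}\label{eqn-opt}
  x\ge-q\qquad\text{and}\qquad z+ts\ge0 .
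\end{equation}
Throughout, $\theta$ denotes $\max_j q_jr_j$.

A pair $(\B,l)$ is a \emph{breakpoint} for $(q,r)$ if $z_l<0<s_l$ and
(\ref{eqn-opt}) holds at $t=-z_l/s_l$. The pair $(q,r)$ is \emph{generic} if,
for every basis, $x_i\ne-q_i$ for all $i\in\B$, and $z_js_l\ne z_ls_j$ for all
distinct $j,l\in\N$ with $z_l\ne0$. These conditions exclude finitely many
hyperplanes, because $q_i$ and $r_j$, respectively, occur in them with nonzero
coefficients. At a breakpoint for generic $(q,r)$,
\begin{equation}\label{eqn-strict}
  x_\B>-q_\B,\qquad\text{and}\qquad z_j+ts_j>0
  \quad\text{for } j\in\N\setminus\{l\}.
\end{equation}

Fix an index $l$ and an integer $h$. For generic $(q,r)$, define
\begin{itemize}
\item $C_{l,h}(q,r)$ as the number of breakpoints $(\B,l)$ with
  $s_l\le10nr_l$ and $2^{-h-1}<t\le2^{-h}$;
\item $D_l(q,r)$ as the number of breakpoints $(\B,l)$ with $s_l>10nr_l$,
  $x\le18nq$ and $2q_lr_l>\theta$.
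\end{itemize}
Both counts are defined to be zero if $(q,r)$ is not generic. The next result
shows that each count is small on average over one shift, whatever the values
of the others.

\begin{proposition}\label{prop-count}
For any fixed values of the other $2n-1$ shifts, and any $a>0$,
\[
  \int_0^\infty C_{l,h}\,\frac{dr_l}{r_l}\le8n
  \qquad\text{and}\qquad
  \int_a^{2a}D_l\,\frac{dq_l}{q_l}\le8n .
\]
\end{proposition}

\begin{proof}
For the first integral, consider the pairs $(\B,r_l)$ such that $(\B,l)$ is
counted by $C_{l,h}$. Suppose that two pairs, with points $x$ and $x'$, have
the same $t$. On the feasible points with $l$th component $-q_l$, their
objectives (\ref{eqn-shifted}) differ by a constant. Both $x$ and $x'$ are
therefore minimizers on this set, and (\ref{eqn-identity}) and
(\ref{eqn-strict}) give $x=x'$. By (\ref{eqn-strict}) the bases are equal. The
values of $r_l$ are then equal, because $t=-z_l/s_l$ and $s_l-r_l$ does not
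depend on $r_l$. Thus $(\B,r_l)\mapsto\ln t$ is one-to-one. For fixed $\B$,
\[
  \left|\frac{d\ln t}{d\ln r_l}\right|=\frac{r_l}{s_l}\ge\frac1{10n},
\]
and $\ln t$ lies in an interval of length $\ln2$. A change of variables,
summed over $\B$, bounds the integral by $10n\ln2\le8n$.

For the second integral, consider the pairs $(\B,q_l)$ such that
$q_l\in[a,2a]$ and $(\B,l)$ is counted by $D_l$. Let $P$ be the feasible set
of (\ref{eqn-shifted}) with the bound on $x_l$ omitted. This set does not
depend on $q_l$. Take two pairs, with points $x$, $x'$ and parameters $t$,
$t'$. As $z_l+ts_l=0$, the point $x$ minimizes $(c+tr)^Tx$ over $P$, and
likewise for $x'$ and $t'$. If $r^Tx=r^Tx'$, these two facts give
$c^Tx=c^Tx'$. Then (\ref{eqn-identity}) and (\ref{eqn-strict}) imply that
$x'-x$ is a multiple of $d(\B,l)$, and the multiple is zero because $s_l>0$.
Hence the values of $q_l$ are equal, and so are the bases. Thus
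$(\B,q_l)\mapsto r^Tx$ is one-to-one.

For fixed $\B$, the derivative of $r^Tx$ with respect to $q_l$ is $-s_l$,
whose magnitude exceeds $10nr_l$. Moreover,
\[
  -r^Tq\le r^Tx\le18n\,r^Tq,\qquad r^Tq\le n\theta<4nar_l .
\]
It follows that $\int_a^{2a}D_l\,dq_l\le(18n+1)\,4nar_l/(10nr_l)\le8na$. The
result follows because $q_l\ge a$.
\end{proof}

\section{A Primal Method with Expanding Shifts}\label{sec-primal}

\subsection{Formulation of the method}
The method starts from a primal-feasible basis of (\ref{eqn-LP}) and a number
$\delta\in(0,1]$. It maintains (\ref{eqn-opt}) while decreasing $t$, and
terminates when $z\ge0$. One run of the method is called a \emph{phase}.

After initialization, the shifts change in three ways. The shift of a basic
variable is doubled if the variable exceeds $18n$ times that shift. The cost
shift of a candidate for entering is doubled if the product of its two shifts
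is at most $\theta/2$. Finally, with small probability, one of the two shifts
of the candidate is multiplied by a random factor slightly greater than one.
A change of this last kind is called a \emph{perturbation}. The $\nu$th
perturbation has relative size at most
\[
  \epsilon_\nu=\frac1{(\nu+3)\ln^2(\nu+3)} .
\]
As $\sum_{\nu\ge1}\epsilon_\nu\le1/\ln3<1$, the product of all the factors
$1+\epsilon_\nu$ is less than $3$. The method is summarized in
Algorithm~\ref{alg-primal}, in which $x$, $z$, $s$ and $\theta$ always refer
to the current $\B$, $q$ and $r$.

\begin{algorithm}[ht]
\caption{A primal method with expanding shifts.}\label{alg-primal}
\begin{algorithmic}[0]
\State $q_j\gets\delta(1+\xi)$ and $r_j\gets1+\xi$ for every $j$;\quad
       $t\gets1$;\quad $\nu\gets1$;
\State \textbf{while} $\exists\,i\in\B: x_i<-q_i$ \textbf{do} $q_i\gets2q_i$;
\State \textbf{while} $\exists\,j\in\N: z_j+s_j<0$ \textbf{do} $r_j\gets2r_j$;
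       \Comment{end of initialization}
\Loop
  \State \textbf{while} $\exists\,i\in\B: x_i>18nq_i$ \textbf{do}
         $q_i\gets2q_i$; \Comment{expansion loop}
  \State \textbf{if} $z\ge0$ \textbf{then stop};
         \Comment{$\B$ is dual feasible}
  \State $l\gets\argmax_{j:z_j<0}(-z_j/s_j)$;\quad $t\gets-z_l/s_l$;
  \If{$2q_lr_l\le\theta$}
    \State $r_l\gets2r_l$;
  \Else
    \State Toss a coin that shows heads with probability
           $\epsilon_\nu/(256n^2)$;
    \If{heads and $s_l\le10nr_l$}
      \State $r_l\gets(1+\epsilon_\nu\xi)r_l$;\quad $\nu\gets\nu+1$;
    \Else
      \State $d\gets d(\B,l)$;\quad \textbf{if} $d\ge0$ \textbf{then stop};
             \Comment{the dual is infeasible}
      \State $k\gets\argmin_{i:d_i<0}(x_i+q_i)/(-d_i)$;\quad
             $\B\gets(\B\cup\{l\})\setminus\{k\}$;
      \State \textbf{if} heads \textbf{then}
             $q_l\gets(1+\epsilon_\nu\xi)q_l$ and $\nu\gets\nu+1$;
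    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The conditions (\ref{eqn-opt}) hold after initialization and are preserved
thereafter. An increase in a basic $q_i$ leaves $x$ unchanged, and an increase
in a nonbasic $r_l$ increases only the component $s_l$ of $s$. If $z_j<0$,
then (\ref{eqn-opt}) implies $s_j>0$, so the new $t$ is positive and no larger
than the old. The vector $z+ts$ remains nonnegative, and its $l$th component
becomes zero. It is therefore unchanged by the pivot, and the ratio test
preserves $x\ge-q$. Every pivot is primal admissible for (\ref{eqn-LP}), the
objective $c^Tx$ never increases, and no shift ever decreases.

A \emph{step} is either a doubling, or a coin toss together with the action
that follows it. A step includes at most one pivot. Once the pivot row and
column are available, a step takes $O(n)$ operations.

For the remainder of this section, it is assumed that (\ref{eqn-LP}) has an
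optimal solution, so that the exit with $d\ge0$ cannot occur. The gap of the
initial basis is denoted by $\gamma$, and $\lambda=\log(2n\kappa/\delta)$.

\subsection{The size of the shifts}
The bound shifts need not be small. However, a shift becomes large only if
its variable has been large at a point with a good objective value. The next
result shows that such shifts have little effect on the optimal value.

\begin{proposition}\label{prop-gap}
At all times after initialization,
\begin{equation}\label{eqn-sizes}
  \zsT x\le\gamma+2n^2\kappa^2\delta,\qquad
  \zsT q\le\tfrac12\gamma+19n^2\kappa^2\delta .
\end{equation}
If the phase terminates at the basis $\B'$, then
$\gap(\B')\le\frac12\gamma+19n^2\kappa^2\delta$. If, in addition, $\gamma=0$
and $\delta<1/(46n^3\kappa^6)$, then $\B'$ is optimal.
\end{proposition}

\begin{proof}
Let $x^0$ and $q^0$ be the values after initialization. The point $x^0$
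differs from the initial basic solution, which is nonnegative, by at most
$2n\kappa\delta$ in each component. Hence
$\|q^0\|_\infty\le4n\kappa\delta$, and
\[
  \zsT x^0\le\gamma+2n^2\kappa^2\delta,\qquad
  \zsT q^0\le4n^2\kappa^2\delta .
\]
The first inequality of (\ref{eqn-sizes}) follows from (\ref{eqn-zstar})
because $c^Tx$ does not increase.

Let $X_i$ be the largest value of $\max(x_i,0)$ so far. A doubling in the
expansion loop leaves $q_i<X_i/(9n)$, and all later perturbations together
multiply $q_i$ by less than $3$. It follows that $q_i\le3q_i^0+X_i/(3n)$.
Every iterate so far satisfies $x\ge-q$ for the current $q$, so that
\[
  \zs_i\max(x_i,0)\le\zsT(x+q)\le\zsT x^0+\zsT q .
\]
These inequalities give $\zsT q\le3\zsT q^0+\frac13(\zsT x^0+\zsT q)$.
Equivalently, $\zsT q\le\frac92\zsT q^0+\frac12\zsT x^0$, which gives the
second inequality of (\ref{eqn-sizes}).

At termination, let $\xbar'$ be the basic solution of $\B'$. As $z\ge0$ and
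the nonbasic components of $x$ are negative, weak duality gives
\[
  f^\ast\ge c^T\xbar'=c^Tx-z^Tx\ge c^Tx=f^\ast+\zsT x\ge f^\ast-\zsT q,
\]
which proves the bound on $\gap(\B')$.

Now let $\gamma=0$. By (\ref{eqn-sizes}), the total decrease in $c^Tx$ is at
most $21n^2\kappa^2\delta$. A move $\alpha d$ decreases $c^Tx$ by at least
$\alpha/\kappa$ and changes each component by at most $\alpha\kappa$. Hence
every component of the final $x$ is at least $-23n^2\kappa^4\delta$. This also
bounds the magnitudes of its nonbasic components. Since
$\xbar'=x-\sum_{j\notin\B'}x_j\,d(\B',j)$, every component of $\xbar'$ is at
least $-46n^3\kappa^5\delta>-1/\kappa$. The definition of $\kappa$ gives
$\xbar'\ge0$.
\end{proof}

The next result limits the deterministic changes to the shifts.

\begin{proposition}\label{prop-doublings}
For every outcome of the random choices, a phase makes $O(n^2\lambda)$
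doublings, and $\log(1/t)=O(n\lambda)$ throughout.
\end{proposition}

\begin{proof}
The proof is based on a bound for $\theta$. After initialization,
$q_j\le4n\kappa$ and $r_j\le6n\kappa$ for all $j$, so that
$\theta\le24n^2\kappa^2$. A later doubling of $r_l$ does not change $\theta$,
and the perturbations together multiply $\theta$ by less than $3$.

Suppose that one execution of the expansion loop increases $\theta$, and
consider the values at its end. Then $\theta=q_ir_i$ for some index $i$ whose
shift has just been doubled. In particular, $x_i>9nq_i$, and $\theta$ has
grown by a factor no larger than the factor by which $q_i$ has grown. It will
be shown that
\begin{equation}\label{eqn-qi}
  q_i\le6n\kappa^4 .
\end{equation}
Let $S$ be the support of $\zs$. From (\ref{eqn-sizes}), with
$\gamma\le n\kappa^2$ and $\delta\le1$,
\[
  \sum_{j\in S}|x_j|\le\kappa\,\zsT(x+2q)\le43n^2\kappa^3 .
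\]
Proposition~\ref{propA-decomp} of the Appendix gives a vector $v$ with $Av=0$,
$v_S=0$ and $\|x-v\|_\infty\le44n^2\kappa^4$, such that each $v_j$ lies
between $0$ and $x_j$. Thus $v\ge-q$, the point $x-v$ is feasible for
(\ref{eqn-shifted}), and $c^Tv=\zsT v=0$. As $x$ solves (\ref{eqn-shifted})
and $t>0$, it must hold that $r^Tv\le0$. Hence
\[
  r_iv_i\le\sum_{j\ne i}r_jq_j\le n\theta=nr_iq_i .
\]
It follows that $8nq_i\le x_i-v_i\le44n^2\kappa^4$, which proves
(\ref{eqn-qi}).

Each $q_i$ is nondecreasing and at least $\delta$. By (\ref{eqn-qi}), the
increases of $\theta$ attributed to one index multiply to at most
$6n\kappa^4/\delta$. Therefore $\theta\le72n^2\kappa^2(6n\kappa^4/\delta)^n$,
and $\log(\theta/\delta)=O(n\lambda)$. Each of the $n$ products $q_jr_j$ stays
in $[\delta,\theta]$, which bounds the number of doublings. Finally,
$r_j\le\theta/\delta$ for all $j$, so that
$-z_l/s_l\ge\delta/(n\kappa^2\theta)$.
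\end{proof}

\subsection{The number of pivots}
The shifts depend on the path already followed, so
Proposition~\ref{prop-count} cannot be applied as though they had just been
drawn at random. Instead, their joint density is bounded for each possible
record of the changes made to them. The pivots are not recorded. A doubling
does not increase the bound on the density, and a perturbation reduces it by a
large factor.

\begin{theorem}\label{thm-phase}
Assume that {\rm(\ref{eqn-LP})} has an optimal solution. Given a
primal-feasible basis and $\delta\in(0,1]$, Algorithm~\ref{alg-primal} reaches
a dual-feasible basis by primal admissible pivots in $O(\Phi(n,\lambda))$
expected steps, where $\lambda=\log(2n\kappa/\delta)$.
\end{theorem}

\begin{proof}
The \emph{record} of a phase is a word in an alphabet of $4n+1$ letters. For
each of the $2n$ shifts, there is one letter for a doubling and one for a
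perturbation. The remaining letter is written once for each integer $h\ge1$,
as soon as $t\le2^{-h}$. By Proposition~\ref{prop-doublings}, there is a
number $E=O(n^2\lambda)$ such that every record has at most $E$ letters that
are not perturbations.

Let $u=(\ln q,\ln r)\in\R^{2n}$. For a word $w$ and a Borel set $U$, let
$\mu_w(U)$ be the probability that the record begins with $w$ and that
$u\in U$ immediately after the last letter of $w$. Let $\beta=1/(16n)$, and
let $N(w)$ be the number of perturbations in $w$. The first part of the proof
shows by induction that
\begin{equation}\label{eqn-density}
  \text{$\mu_w$ has a density bounded by $F_w=4^n\beta^{N(w)}$.}
\end{equation}
For $0<\epsilon\le1$, the variable $\ln(1+\epsilon\xi)$ lies in $[0,\ln2]$ and
has density at most $2/\epsilon$. This gives (\ref{eqn-density}) for the empty
word. If a letter other than a perturbation is appended to $w$, the new
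measure is bounded by $\mu_w$ or by a fixed translate of $\mu_w$, and
(\ref{eqn-density}) is preserved.

Suppose that the appended letter is a perturbation of the $p$th component of
$u$. The word $w$ determines $\nu=N(w)+1$. It also determines the integer $h$
such that $2^{-h-1}<t\le2^{-h}$ at every toss before the next letter. Let
$G(u)=C_{l,h}(q,r)$ if the component is $\ln r_l$, and let $G(u)=D_l(q,r)$ if
it is $\ln q_l$.

Condition on the entire history up to the end of $w$. By
(\ref{eqn-density}), the pair $(q,r)$ is almost surely generic, and it is
fixed until the next letter. Every toss occurs at a breakpoint. Each toss that
shows tails is followed by a pivot, which strictly decreases $c^Tx$ by
(\ref{eqn-strict}). Hence no basis is used for two tosses before the next
letter. The tests in Algorithm~\ref{alg-primal} ensure that the given
perturbation can result only from a toss at a breakpoint counted by $G(u)$.
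Its conditional probability is therefore at most
$G(u)\epsilon_\nu/(256n^2)$. The random factor is independent of the history
and the tosses. By Proposition~\ref{prop-count}, the new density at any point
$u'$ is at most
\[
  F_w\cdot\frac{\epsilon_\nu}{256n^2}\cdot\frac2{\epsilon_\nu}
  \int_0^{\ln2}G(u'-\sigma e_p)\,d\sigma
  \le F_w\,\frac{16n}{256n^2}=\beta F_w,
\]
where $e_p$ is the $p$th unit vector. This proves (\ref{eqn-density}).

Given $w$, the number of doublings of each shift is known, so each component
of $u$ lies in a known interval of length $\ln2+\ln3$. The probability that
the record begins with $w$ is thus at most
$(2\ln6)^{2n}\beta^{N(w)}\le16^n\beta^{N(w)}$. If there are at least $N\ge1$
perturbations, the record begins with a word $w$ of some length $j$ such that
$N(w)=N$ and $N\le j\le N+E$. There are at most $(5n)^j$ words of length $j$,
and $\beta^N\le\beta^{j-E}$. It follows that
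\[
  \Pr[\text{at least $N$ perturbations}]
  \le16^n\beta^{-E}\sum_{j\ge N}(5n\beta)^j\le2^{N_0-N},
\]
where $N_0=4n+E\log(16n)=O(n^2\lambda\log(2n))$.

Given that $\nu-1$ perturbations have occurred, the expected number of further
tosses until the next perturbation or termination is at most
$256n^2/\epsilon_\nu$. The expected number of tosses is therefore at most
\[
  \sum_{\nu\ge1}\min\bigl(1,2^{N_0-\nu+1}\bigr)\frac{256n^2}{\epsilon_\nu}
  =O\bigl(n^2N_0^2\log^2N_0\bigr)=O(\Phi(n,\lambda)).
\]
The other steps are doublings, of which there are at most $E$.
\end{proof}

\section{Resolving Degeneracy}\label{sec-degeneracy}

\subsection{The homogeneous problem}
Suppose that $b=0$, so that every basis is primal feasible. If $x=0$ is
optimal, Theorem~\ref{thm-phase} applies. Otherwise, an edge $d\ge0$ with
$c^Td<0$ must be found, and again only primal admissible pivots may be used.
For this purpose, consider the auxiliary constraints
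\begin{equation}\label{eqn-aux}
  Av=0,\qquad c^Tv=-1,\qquad v\ge0 .
\end{equation}
If $z_l<0$ at the basis $\B$, then $\B\cup\{l\}$ is a basis of
(\ref{eqn-aux}), and it is primal feasible if and only if $d(\B,l)\ge0$.
Proposition~\ref{propA-aux} of the Appendix shows that a \emph{dual}
admissible pivot for (\ref{eqn-aux}) consists of a \emph{primal} admissible
pivot for (\ref{eqn-LP}), followed by the choice of a new index with a
negative reduced cost. It also shows that a certificate of infeasibility for
(\ref{eqn-aux}) gives a dual-feasible basis of (\ref{eqn-LP}) after one more
primal admissible pivot. Algorithm~\ref{alg-resolve} tries the two
possibilities in turn.

\begin{algorithm}[ht]
\caption{A pivot rule for the homogeneous problem.}\label{alg-resolve}
\begin{algorithmic}[0]
\For{$T=1,2,4,8,\dots$}
  \State Apply Algorithm~\ref{alg-primal} with $\delta=1$ for at most $T$
         steps;
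  \State \textbf{if} it has terminated or $z\ge0$ \textbf{then stop};
  \State Choose $l$ with $z_l<0$, and give (\ref{eqn-aux}) a zero objective
         and the basis $\B\cup\{l\}$;
  \State Apply the dual form of Algorithm~\ref{alg-primal} to (\ref{eqn-aux})
         with $\delta=1$ for at most $T$ steps,
  \State \qquad updating $\B$ and $l$ as in Proposition~\ref{propA-aux};
  \State \textbf{if} it has terminated \textbf{then stop};
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop-resolve}
Let $b=0$. From any basis, Algorithm~\ref{alg-resolve} makes only primal
admissible pivots. In $O(\Phi(n,L))$ expected steps it reaches a basis at
which either $z\ge0$, or $z_l<0$ and $d(\B,l)\ge0$ for a known index $l$.
\end{proposition}

\begin{proof}
The statements about the pivots and the final basis follow from
Proposition~\ref{propA-aux}. Either $x=0$ is optimal, or (\ref{eqn-aux}) is
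feasible. In the first case, Theorem~\ref{thm-phase} applies to the first
phase of each round. In the second case it applies to the second phase,
because every basis of (\ref{eqn-aux}) is dual feasible for the zero objective
and $\kappa$ may be replaced by $\kappa^2$. Let $W=O(\Phi(n,L))$ be the
resulting bound on the expected number of steps. By Markov's inequality, each
round with $T\ge4W$ is the last with probability at least $3/4$, whatever its
initial basis. A round takes at most $2T$ steps, so the expected total is
$O\bigl(W\sum_{i\ge0}2^i4^{-i}\bigr)=O(W)$.
\end{proof}

\subsection{The primal simplex method}
Let $\B$ be a primal-feasible basis of (\ref{eqn-LP}), let $\F$ be the support
of $\xbar$, and let $\J$ be the complement of $\F$. Let $Y$ be a matrix of
full row rank whose null space is the range of $A_\F$. The \emph{reduced
problem} at $\xbar$ is
\begin{equation}\label{eqn-reduced}
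  \minimize_v\ z_\J^Tv\subject YA_\J v=0,\quad v\ge0 .
\end{equation}
Its bases are the sets $\E\subseteq\J$ such that $\F\cup\E$ is a basis of
(\ref{eqn-LP}). Its edge directions and reduced costs are those of
(\ref{eqn-LP}) restricted to $\J$. In other words, the rows of the tableau
associated with $\F$ are ignored, and $Y$ need not be formed.

\begin{theorem}\label{thm-stall}
Let the primal simplex method select its pivots at a vertex by applying
Algorithm~\ref{alg-resolve} to {\rm(\ref{eqn-reduced})}. After $O(\Phi(n,L))$
expected steps, in which every pivot is a degenerate simplex pivot, the method
reaches an optimal basis or finds an improving edge of positive, possibly
infinite, length.
\end{theorem}

\begin{proof}
A primal admissible pivot of (\ref{eqn-reduced}) has $z_l<0$, $d_k<0$ and
$\xbar_k=0$, so $k$ attains the minimum in the simplex ratio test. An edge
with $d_\J\ge0$ allows a positive step from $\xbar$. The number $\kappa$ is
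valid for (\ref{eqn-reduced}), and Proposition~\ref{prop-resolve} applies.
\end{proof}

Here the shifts serve only to select pivots, and the simplex iterates are
exactly feasible. The quality of the edge may be controlled as well. This
leads to a bound of the type given by Kitahara and Mizuno~\cite{KitM13}, but
with the degenerate pivots included. Bounds that include them are obtained
in~\cite{KukS24} with the aid of a known improving direction.

\begin{theorem}\label{thm-ratio}
Assume that {\rm(\ref{eqn-LP})} has integer data and an optimal solution, and
that $\kappa$ is a known bound on the magnitudes of the subdeterminants of
{\rm(\ref{eqn-data})}. Assume also that all positive components of all
vertices lie in an interval $[a,Ra]$. Then, from any primal-feasible basis,
the primal simplex method with the rule defined in the proof reaches an
optimal basis in $O(nRL\,\Phi(n,L))$ expected pivots. In particular, $R=1$ if
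every vertex is a $0/1$ vector.
\end{theorem}

\begin{proof}
At each vertex $\xbar$, apply Theorem~\ref{thm-stall}. If an improving edge is
found, it is not taken. Instead, let $\B=\F\cup\E$ be the current basis, let
$z_l$ be its most negative reduced cost, and let $p$ be the indicator vector
of $\N$. Form the constraints (\ref{eqn-aux}) for the reduced problem, with
the objective $p^Tv$. The vector $p+z/|z_l|$ is nonnegative and vanishes on
$\E\cup\{l\}$. This set is therefore a dual-feasible basis, with objective
value $1/|z_l|\ge1/\kappa$. From this basis, apply the dual form of
Algorithm~\ref{alg-primal} with $\delta=1/(38n^4\kappa^3)$, and take the edge
at which it terminates. By Proposition~\ref{propA-aux}, all the pivots of this
phase are degenerate simplex pivots.

Let $\omega$ be the optimal value of the auxiliary problem, let $x^\ast$ be an
optimal vertex of (\ref{eqn-LP}), and let $\gamma=\gap(\B)$. The point
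$(x^\ast-\xbar)_\J/\gamma$ is feasible for the auxiliary problem, so that
$1/\kappa\le\omega\le nRa/\gamma$. The entries of its tableaux are ratios of
subdeterminants of the integer matrix with rows $(A,0)$, $(c^T,-1)$ and
$(p^T,0)$. These have magnitude at most $n\kappa$. The phase therefore takes
$O(\Phi(n,L))$ expected steps. Its initial gap is at most $\omega$, and
Proposition~\ref{prop-gap} shows that its final basic solution $v$ satisfies
\[
  p^Tv\le\omega+\tfrac12\omega+19n^2(n\kappa)^2\delta\le2\omega .
\]
The next vertex $x'$ satisfies $(x'-\xbar)_\J=\eta v$, where $\eta$ is the
decrease in the objective. As $x'\ne\xbar$, some component of $x'_\N$ is
positive, and $\eta\,p^Tv\ge a$. Hence $\eta\ge\gamma/(2nR)$. A nonzero gap
lies in $[\kappa^{-2},n\kappa^2]$, so $O(nRL)$ vertices are visited.
\end{proof}

\subsection{The primal active-set method for convex QP}
Consider the problem
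\begin{equation}\label{eqn-QP}
  \minimize_{x,\,y}\ \tfrac12x^THx+\tfrac12y^TMy+c^Tx
  \subject Ax+My=b,\quad x\ge0,
\end{equation}
where $H$ and $M$ are symmetric positive semidefinite. In this subsection only
$(A\ \ M)$ is required to have full row rank, and $z=Hx+c-A^Ty$. The following
facts are taken from \cite[Sections 2.3 and 3, and the Appendix]{ForGW16}. A
set $\B$ is \emph{second-order consistent} if the matrix
\[
  K_\B=\begin{pmatrix}H_{\B\B}&A_\B^T\\ A_\B&-M\end{pmatrix}
\]
is nonsingular. This holds if and only if $(A_\B\ \ M)$ has full row rank and
no nonzero $v$ supported on $\B$ satisfies $Hv=0$ and $Av=0$.

An iteration of the primal method starts with such a set and a feasible point
with $x_\N=0$ and $z_\B=0$. Any index $l$ with $z_l<0$ may be chosen. Each
subiteration moves along a direction with $A\Delta x+M\Delta y=0$ and
$\Delta x$ supported on $\B\cup\{l\}$. If $K_\B$ is nonsingular, then
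$\Delta x_l>0$, and the move continues until $z_l=0$ or a basic variable blocks
it. In the latter case, any one blocking index is removed from $\B$ and
another subiteration follows. If $K_\B$ is singular, then $\Delta x=0$ and the
move gives $z_l=0$. When $z_l=0$, the index $l$ is added to $\B$ and the
iteration ends. The iteration is \emph{degenerate} if it leaves $x$
unchanged.

\begin{theorem}\label{thm-qp}
Let {\rm(\ref{eqn-QP})} have integer data, and let $L=\log(2n\kappa)$, where
$\kappa\ge1$ bounds the magnitudes of the subdeterminants of
\[
  \begin{pmatrix}H&A^T&c\\ A&-M&-b\end{pmatrix}.
\]
The entering and blocking indices of the primal active-set method may be
selected, using at most $n+1$ calls of Algorithm~\ref{alg-resolve} at each
point $x$, so that the expected number of degenerate iterations at that point
is $O(n\,\Phi(n,L))$.
\end{theorem}

\begin{proof}
Let $\E$ be the set of $i\in\B$ such that $x_i=0$ and the $i$th column of $A$
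occurs in no linear dependency among the columns of $(A_\B\ \ M)$. Let
$\F=\B\setminus\E$, and form (\ref{eqn-reduced}) with the null space of $Y$
equal to the range of $(A_\F\ \ M)$. Then $\E$ is a basis of
(\ref{eqn-reduced}). Moreover, if $i\in\F$ and $x_i=0$, then the $i$th column
of $A$ lies in the range of $(A_{\F\setminus\{i\}}\ \ M)$.

Let $\E'$ be any basis of (\ref{eqn-reduced}). The matrix
$(A_{\F\cup\E'}\ \ M)$ has full row rank, and every null vector of $A$
supported on $\F\cup\E'$ vanishes on $\E'$. Hence $\F\cup\E'$ is second-order
consistent. Choose $w$ in the range of $Y^T$ so that $z-A^Tw$ vanishes on
$\E'$. Then $Mw=0$ and $A_\F^Tw=0$. It follows that $(x,\,y+w,\,z-A^Tw)$ is
the point associated with $\F\cup\E'$, and that $(z-A^Tw)_\J$ is the vector of
reduced costs of $\E'$. By Cramer's rule, these reduced costs are ratios of
subdeterminants of the matrix in the statement. The components of the edge
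directions of (\ref{eqn-reduced}) are ratios of subdeterminants of
$(A\ \ M)$. Thus $\kappa$ is valid for (\ref{eqn-reduced}).

Consider a primal admissible pivot of (\ref{eqn-reduced}) at $\E'$, with $l$
entering and $k$ leaving. If a QP iteration is started with $l$, then
$YA_\J\Delta x_\J=0$ implies that $\Delta x_\J$ is a positive multiple of
$d(\E',l)$. The index $k$ therefore blocks at a zero step and may be removed.
Its removal makes $K_\B$ singular, so the next subiteration ends the iteration
without changing $x$. In this way, each pivot of Algorithm~\ref{alg-resolve}
is executed as one degenerate QP iteration.

If Algorithm~\ref{alg-resolve} ends with $z\ge0$, the point is optimal.
Otherwise, start one more iteration with the index $l$ for which
$d(\E',l)\ge0$. In all its subiterations $\Delta x_\J\ge0$, so only indices in
$\F$ can block. Suppose that this iteration is degenerate. Its first
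subiteration removes some $i\in\F$ with $x_i=0$. This preserves the row rank
of $(A_\B\ \ M)$, so $K_\B$ remains nonsingular. The second subiteration then
has $\Delta x_l>0$ and must remove another index. Hence the iteration reduces
$|\B|$, and the construction is repeated with the new set. This can happen at
most $n$ times. The result follows from Proposition~\ref{prop-resolve}.
\end{proof}

For a QP, each call also requires a rank computation to identify $\E$.

\section{Combining Primal and Dual Phases}\label{sec-combined}
When its shifts are discarded, a primal phase leaves a dual-feasible basis of
(\ref{eqn-LP}). This basis may be used to start a dual phase, which leaves a
primal-feasible basis. By Proposition~\ref{prop-gap}, each phase halves the
gap, apart from a term proportional to $\delta$. The combined method is given
in Algorithm~\ref{alg-combined}. It does not require the value of $\kappa$.

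\begin{algorithm}[ht]
\caption{A criss-cross method for LP.}\label{alg-combined}
\begin{algorithmic}[0]
\State Apply Algorithm~\ref{alg-resolve} with $b$ replaced by zero;
\State \textbf{if} dual infeasibility is certified \textbf{then stop};
\State Apply the dual form of Algorithm~\ref{alg-resolve} with $c$ replaced by
       zero;
\State \textbf{if} primal infeasibility is certified \textbf{then stop};
\For{$p=1,2,3,\dots$}
  \State \textbf{if} $\B$ is optimal for (\ref{eqn-LP}) \textbf{then stop};
  \State Apply Algorithm~\ref{alg-primal} ($p$ odd) or its dual form
         ($p$ even) to (\ref{eqn-LP}), with $\delta=2^{-p}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-main}
Let {\rm(\ref{eqn-LP})} have arbitrary real data, with $A$ of full row rank,
and let any initial basis be given. Every pivot of
Algorithm~\ref{alg-combined} is primal or dual admissible for
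{\rm(\ref{eqn-LP})}. With probability one, the algorithm terminates with an
optimal basis or a certificate of primal or dual infeasibility. The expected
number of steps, and hence of pivots, is
\[
  O\bigl(n^6L^3\log^4(2nL)\bigr),\qquad L=\log(2n\kappa).
\]
\end{theorem}

\begin{proof}
Primal admissibility and the certificate of dual infeasibility do not involve
$b$. Dual admissibility and the certificate of primal infeasibility do not
involve $c$. By Proposition~\ref{prop-resolve}, the two initial calls make
only admissible pivots and take $O(\Phi(n,L))$ expected steps. If neither
gives a certificate, then (\ref{eqn-LP}) and its dual are both feasible, and
the current basis is primal feasible.

Theorem~\ref{thm-phase} and Proposition~\ref{prop-gap} now apply to every
subsequent phase. Let $\gamma_p$ be the gap after phase $p$. Then
$\gamma_0\le n\kappa^2$ and
$\gamma_p\le\frac12\gamma_{p-1}+19n^2\kappa^22^{-p}$, which gives
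\[
  \gamma_p\le2^{-p}\bigl(n\kappa^2+19pn^2\kappa^2\bigr).
\]
For some $p=O(L)$, it holds that $\gamma_{p-1}<\kappa^{-2}$ and
$2^{-p}<1/(46n^3\kappa^6)$. The first inequality implies $\gamma_{p-1}=0$. The
last statement of Proposition~\ref{prop-gap} then shows that phase $p$, if it
is reached, ends at an optimal basis. Each of these $O(L)$ phases has
$\lambda=O(L)$ and takes $O(\Phi(n,L))$ expected steps.
\end{proof}

\section{Summary and Conclusions}
A randomized primal method has been defined in which the shifts of basic
bounds and nonbasic costs are increased as the pivots proceed. Its pivots are
admissible for the unshifted problem, and they are selected using a few
vectors of length $n$. At a single point, the method gives a weakly polynomial
expected bound on stalling for the simplex method and, for integer data, for
the primal active-set method for convex QP. When alternated with its dual
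form, it gives a criss-cross method with a weakly polynomial expected number
of pivots for every LP.

The results do not give a polynomial bound for the feasible simplex method on
a general LP. For a QP, they bound only the degenerate iterations at each
point. The exponents have not been optimized, rounding error and bit
complexity have not been analyzed, and no numerical experiments have been
made. It remains open whether the rules can be made deterministic, and whether
Theorem~\ref{thm-main} extends to admissible principal pivots for convex QP.

\begin{thebibliography}{99}\small

\bibitem{BacBHK25}
E.~Bach, A.~E. Black, S.~Huiberts, and S.~Kafer.
Beyond smoothed analysis: analyzing the simplex method by-the-book.
arXiv:2510.21613, 2025.

\bibitem{BlaKS26}
A.~E. Black, S.~Kafer, and L.~Sanit\`a.
Escaping degeneracy by following shadow edges. arXiv:2610.12130, 2026.

\bibitem{Bla77}
R.~G. Bland. New finite pivoting rules for the simplex method.
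\emph{Math. Oper. Res.}, 2:103--107, 1977.

\bibitem{Cha52}
A.~Charnes. Optimality and degeneracy in linear programming.
\emph{Econometrica}, 20:160--170, 1952.

\bibitem{Chu15}
S.~Chubanov. A polynomial projection algorithm for linear feasibility
problems. \emph{Math. Program.}, 153:687--713, 2015.

\bibitem{Cun79}
W.~H. Cunningham. Theoretical properties of the network simplex method.
\emph{Math. Oper. Res.}, 4:196--208, 1979.

\bibitem{ForGW16}
A.~Forsgren, P.~E. Gill, and E.~Wong.
Primal and dual active-set methods for convex quadratic programming.
\emph{Math. Program.}, 159:469--508, 2016. arXiv:1503.08349.

\bibitem{FukLN97}
K.~Fukuda, H.-J. L\"uthi, and M.~Namiki.
The existence of a short sequence of admissible pivots to an optimal basis in
LP and LCP. \emph{Int. Trans. Oper. Res.}, 4:273--284, 1997.

\bibitem{FukT97}
K.~Fukuda and T.~Terlaky. Criss-cross methods: a fresh view on pivot
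algorithms. \emph{Math. Program.}, 79:369--395, 1997.

\bibitem{FukT99}
K.~Fukuda and T.~Terlaky. On the existence of a short admissible pivot
sequence for feasibility and linear optimization problems.
\emph{Pure Math. Appl.}, 10:431--447, 1999.

\bibitem{GasS55}
S.~Gass and T.~Saaty. The computational algorithm for the parametric objective
function. \emph{Naval Res. Logist. Quart.}, 2:39--45, 1955.

\bibitem{GilMSW89}
P.~E. Gill, W.~Murray, M.~A. Saunders, and M.~H. Wright.
A practical anti-cycling procedure for linearly constrained optimization.
\emph{Math. Program.}, 45:437--474, 1989.

\bibitem{HalM04}
J.~A.~J. Hall and K.~I.~M. McKinnon. The simplest examples where the simplex
method cycles and conditions where EXPAND fails to prevent cycling.
\emph{Math. Program.}, 100:133--150, 2004.

\bibitem{Har73}
P.~M.~J. Harris. Pivot selection methods of the Devex LP code.
\emph{Math. Program.}, 5:1--28, 1973.

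\bibitem{Kal92}
G.~Kalai. A subexponential randomized simplex algorithm.
In \emph{Proc. 24th ACM Symposium on Theory of Computing}, pages 475--482,
1992.

\bibitem{KelS06}
J.~A. Kelner and D.~A. Spielman. A randomized polynomial-time simplex
algorithm for linear programming. In \emph{Proc. 38th ACM Symposium on Theory
of Computing}, pages 51--60, 2006.

\bibitem{KitM13}
T.~Kitahara and S.~Mizuno. A bound for the number of different basic solutions
generated by the simplex method. \emph{Math. Program.}, 137:579--586, 2013.

\bibitem{KukS24}
K.~Kukharenko and L.~Sanit\`a. On the number of degenerate simplex pivots.
In \emph{Integer Programming and Combinatorial Optimization}, Springer, 2024.

\bibitem{LiTF26}
Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in
$O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

\bibitem{MatSW96}
J.~Matou\v{s}ek, M.~Sharir, and E.~Welzl. A subexponential bound for linear
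programming. \emph{Algorithmica}, 16:498--516, 1996.

\bibitem{Meg86}
N.~Megiddo. A note on degeneracy in linear programming.
\emph{Math. Program.}, 35:365--367, 1986.

\bibitem{MosT10}
R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local
lemma. \emph{J. ACM}, 57(2):Article 11, 2010.

\bibitem{Roc69}
R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and its Applications}, pages 104--127.
University of North Carolina Press, 1969.

\bibitem{Roo90}
C.~Roos. An exponential example for Terlaky's pivoting rule for the
criss-cross simplex method. \emph{Math. Program.}, 46:79--84, 1990.

\bibitem{San26}
L.~Sanit\`a. Polynomial sequences of Simplex pivots on 0/1-polytopes.
arXiv:2611.26830, 2026.

\bibitem{Ter85}
T.~Terlaky. A convergent criss-cross method.
\emph{Optimization}, 16:683--690, 1985.

\bibitem{Wol63}
P.~Wolfe. A technique for resolving degeneracy in linear programming.
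\emph{J. Soc. Indust. Appl. Math.}, 11:205--211, 1963.

\end{thebibliography}

\appendix
\section{Appendix}
The first result splits a solution of $Ax=b$ into a null vector and a bounded
remainder. It uses the following theorem of Rockafellar~\cite{Roc69}. Every
vector $w$ in a subspace is a sum of nonzero vectors of minimal support in
that subspace, each of whose nonzero components has the same sign as the
corresponding component of $w$.

\begin{proposition}\label{propA-decomp}
Let $Ax=b$, and let $S$ be any set of indices. There is a vector $v$ with
$Av=0$ and $v_S=0$, such that each $v_j$ lies between $0$ and $x_j$, and
\[
  \|x-v\|_\infty\le\kappa\Bigl(1+\sum_{j\in S}|x_j|\Bigr).
\]
\end{proposition}

\begin{proof}
Apply the theorem above to the null vector $(x,1)$ of $(A\ \ {-b})$, and let
$(g,g_0)$ be one of the terms. If $g_0>0$, the columns of $A$ in the support
of $g$ are independent. Then $g/g_0$ is a basic solution, and
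$\|g\|_\infty\le\kappa g_0$. If $g_0=0$ and $g_j\ne0$, the other indices in
the support of $g$ may be extended to a basis $\B$. Then $g=g_j\,d(\B,j)$, and
$\|g\|_\infty\le\kappa|g_j|$.

Let $v$ be the sum of the terms with $g_0=0$ and $g_S=0$. Each of the other
terms satisfies $\|g\|_\infty\le\kappa(g_0+\sum_{j\in S}|g_j|)$. Because the
signs agree, the numbers $g_0$ sum to one and the numbers $|g_j|$ sum to
$|x_j|$, which gives the result.
\end{proof}

The second result relates the bases of the auxiliary constraints
(\ref{eqn-aux}) to those of (\ref{eqn-LP}).

\begin{proposition}\label{propA-aux}
Let $\B$ be a basis of {\rm(\ref{eqn-LP})} with $z_l<0$, and let $d=d(\B,l)$.
\begin{enumerate}
\item The set $\B\cup\{l\}$ is a basis of {\rm(\ref{eqn-aux})}, with basic
  solution $v=d/|z_l|$.
\item If $v_k<0$, then $\B'=(\B\cup\{l\})\setminus\{k\}$ is obtained from $\B$
  by a primal admissible pivot. Let $z'$ be its reduced costs. The exchange of
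  $k$ for $j$ is dual admissible for {\rm(\ref{eqn-aux})} if and only if
  $z'_j<0$, and it gives the basis $\B'\cup\{j\}$. If there is no such
  exchange, then $z'\ge0$.
\item For {\rm(\ref{eqn-aux})} with a zero objective, $\kappa$ may be replaced
  by $\kappa^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bases of (\ref{eqn-aux}) are exactly the sets $\B\cup\{l\}$ with $\B$ a
basis of (\ref{eqn-LP}) and $z_l\ne0$. The basic solution is $-d/z_l$, which
proves the first statement. For $j\notin\B\cup\{l\}$, the edge direction is
\[
  \tilde d=d(\B,j)-(z_j/z_l)\,d .
\]
Let $k\in\B\cup\{l\}$. If $d_k=0$, then $\tilde d_k=d_k(\B,j)$. Otherwise
$\B'=(\B\cup\{l\})\setminus\{k\}$ is a basis of (\ref{eqn-LP}). Evaluating
$c^Td=z_l$ and $c^T\tilde d=0$ with the reduced costs of $\B'$ gives
\[
  z'_k=z_l/d_k\qquad\text{and}\qquad\tilde d_k=-z'_j/z'_k .
\]
In each case, a nonzero component of the basic solution or of $\tilde d$ has
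magnitude in $[\kappa^{-2},\kappa^2]$, which proves the third statement. If
$z_l<0$ and $v_k<0$, then $d_k<0$ and $z'_k>0$. Hence $\tilde d_k>0$ if and
only if $z'_j<0$, which proves the second.
\end{proof}

\end{document}
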